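\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\mH}{\mathcal H}
\newcommand{\DD}{\mathcal{DD}}
\newcommand{\Hinf}{{\mathbb H_\infty}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}[1]{\operatorname{diag}\{#1\}}

\begin{document}
\title{On Optimal Solutions to Structured Lyapunov Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sootla and Anderson showed that a Lyapunov inequality with a suitable $\mH$ drift matrix has a diagonal solution given by a ratio of two positive vectors, and that a rescaled linear programme for it is feasible. We strengthen their theorem from feasibility to optimality, under the same hypothesis. One scaling vector, which does not depend on the input matrix, gives the diagonal Gramian of minimal weighted trace in closed form. For positive systems this is the exact solution of the semidefinite programme. For a general $\mH$ matrix it is the best solution valid for all signs of the off-diagonal entries. Relative accuracy $\varepsilon$ is reached in $\lceil\frac14\log_2 n+\log_2\ln(16/\varepsilon)\rceil$ Newton steps, whatever the entries of the $n$ by $n$ drift matrix. We then extend the formula, its optimality and the step count to any number of blocks with norm-bounded couplings.
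\end{abstract}

\section{Introduction}
Block-diagonal solutions to Lyapunov inequalities serve as Gramians in structured model reduction~\cite{SM} and as performance certificates for networks. The bounds they provide depend on their size, so one usually minimises the trace. This is a semidefinite programme (SDP). For large systems it can be restricted to a linear programme (LP) or a second order cone programme (SOCP)~\cite{AM}, generally at a loss. The loss can be reduced by solving a sequence of such programmes in changing bases~\cite{AH,RS}.

For some drift matrices, feasible points are available without optimisation. Stable Metzler matrices have diagonal Lyapunov functions~\cite{BP,Ran}, as do stable $\mH$ matrices with negative diagonal~\cite{HS}. Sootla and Anderson~\cite{SA} gave an explicit solution for $\mH$ matrices and proved that the LP is feasible after a diagonal scaling. They also treated two blocks by a small gain argument. Sootla, Zheng and Papachristodoulou extended the construction to any number of blocks and to Riccati inequalities~\cite{SZP17,SZP20}. Related Lyapunov functions for norm-bounded couplings had been obtained by Hinrichsen and Pritchard~\cite{HP}. These constructions do not minimise the trace, as is pointed out for positive systems after Corollary~1 in~\cite{SZP20}. It is also known that SDPs with a Metzler sign structure have rank-one dual solutions and exact SOCP forms~\cite{KK,TL}. That still leaves a conic programme to solve for every input matrix.

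In this paper, we solve the minimisation problem itself. In the diagonal case, one vector $w$, defined by $n$ quadratic equations, gives the optimal value for all input matrices at once, and one linear system then gives the minimiser (Theorem~\ref{thm:diag}). The number of Newton steps needed to find $w$ is logarithmic in $n$, doubly logarithmic in the accuracy, and independent of the data (Theorem~\ref{thm:newton}). By comparison, the standard bound for interior point methods is of order $\sqrt n\log(1/\varepsilon)$ steps. Both results extend to block-partitioned matrices (Theorems~\ref{thm:block} and~\ref{thm:blocknewton}). Outside the class of positive systems, optimality refers to the family of systems with given bounds on the couplings. In the diagonal case we also determine when our solution is optimal for an individual member of the family.

Section~\ref{s:prel} collects the facts we rely on, and Section~\ref{s:prob} states the problem. Sections~\ref{s:diag} and~\ref{s:block} treat the diagonal and block-diagonal cases. Section~\ref{s:ex} revisits the heat equation from~\cite{SA}, and Section~\ref{s:con} discusses the limits of the results.

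\emph{\textbf{Notation}:} The relations $\ge$ and $\gg$ are the weak and strict entrywise orders, while $\succeq$ and $\succ$ refer to definiteness. We write $|Q|$ for the entrywise modulus, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and the norm it induces. Products $u\circ w$, quotients and square roots of vectors are entrywise. We put $P_u=\diag{u_1,\dots,u_n}$, and $e_l$ is the $l$-th unit vector. The $L_2$ norm of a matrix-valued signal on $[0,\infty)$ is based on the Frobenius norm.

\section{Preliminaries}\label{s:prel}
For $\alpha=\{k_1,\dots,k_n\}$, a matrix is \emph{$\alpha$-partitioned} if it is divided into blocks $A_{ij}\in\R^{k_i\times k_j}$. It is \emph{$\alpha$-diagonal} if the blocks with $i\ne j$ vanish. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. A \emph{signature} is a diagonal matrix with diagonal entries $\pm1$.

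\begin{prop}[\cite{BP}]\label{prop:M}
If $-M$ is Metzler, the following are equivalent: $-M$ is Hurwitz; $Mu\gg0$ for some $u\gg0$; $M$ is invertible and $M^{-1}\ge0$.
\end{prop}

Such an $M$ is called a \emph{nonsingular M-matrix}. Its inverse has a positive diagonal. The matrices $M^T$ and $M+D$, for diagonal $D\ge0$, belong to the same class. For $N\ge0$, the matrix $I-N$ belongs to it if and only if $\rho(N)<1$.

\begin{defn}
The \emph{comparison matrix} $\cM(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an \emph{$\mH$ matrix} if no eigenvalue of $\cM(A)$ has negative real part, and an \emph{$\mH_+$ matrix} if in addition all $a_{ii}>0$.
\end{defn}

If the comparison matrix of an $\mH$ matrix is nonsingular, then it is a nonsingular M-matrix. Let $\DD$ be the cone of symmetric matrices $S$ with $s_{ii}\ge\sum_{j\ne i}|s_{ij}|$ for all $i$. This cone is polyhedral and its elements are positive semidefinite. For the block case we need the Bounded Real Lemma.

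\begin{prop}[{\cite[Corollary 13.24]{ZDG}}]\label{prop:brl}
Let $A$ be Hurwitz and $\theta>\|F(sI-A)^{-1}E\|_\Hinf^2$. Then the equation
\[
AR+RA^T+EE^T+\theta^{-1}RF^TFR=0
\]
has a symmetric solution for which $A+\theta^{-1}RF^TF$ is Hurwitz.
\end{prop}

The result that we improve is the following.

\begin{prop}[{\cite[Theorem 1]{SA}}]\label{prop:SA}
Let $-A$ be an $\mH_+$ matrix with nonsingular $M=\cM(A)$. There are $v,w\gg0$ with $Mv\gg0$ and $M^Tw\gg0$. For any such pair and $X=P_vP_w^{-1}$, the matrix $-P_w(AX+XA^T)P_w$ has a positive diagonal and is strictly diagonally dominant.
\end{prop}

\section{Motivation and Problem Formulation}\label{s:prob}
\subsection{Structured Gramians and Conic Restrictions}
Let $C\succ0$ be $\alpha$-diagonal, and let $Q$ be symmetric with a nonnegative diagonal. We study the programme
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min~~&\tr(CX)\\
\text{such that:}~~&S(X):=-(AX+XA^T+Q)\succeq0,\\
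&X=X^T\text{ is $\alpha$-diagonal}.
\end{aligned}
\end{equation}
We call $\tr(CX)$ the \emph{cost} of $X$. The Gramians computed in~\cite{SA} correspond to $C=I$ and $Q=BB^T$, where $B$ is the input matrix.

For a fixed $u\gg0$, replacing $S(X)\succeq0$ by $P_uS(X)P_u\in\DD$ gives a linear programme, which we denote by $\mathrm{LP}(u)$. Leaving $u$ free gives the SOCP restriction~\cite{AM}. By Proposition~\ref{prop:SA}, $\mathrm{LP}(u)$ is feasible whenever $\cM(A)^Tu\gg0$ and $A$ has a negative diagonal.

\subsection{The Price of a Poor Scaling}
Feasibility gives no control over the cost. Consider the eigenvector scaling suggested in~\cite{SA}, for the data
\[
A=\begin{pmatrix}-1&\epsilon\\ \epsilon&-2+\epsilon^2\end{pmatrix},\qquad
Q=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad C=I,\qquad 0<\epsilon\le\tfrac14 .
\]
The positive eigenvector of $\cM(A)$ is $u=(1,\epsilon)^T$. For diagonal $X$, the second row of the constraint of $\mathrm{LP}(u)$ forces $x_2\ge1/(4\epsilon)$. However, $X=2I$ is feasible in~\eqref{eq:sdp}, so the loss is unbounded already in dimension two. Our problem is therefore: \emph{find a scaling that loses nothing, together with the resulting minimiser, by solving a small number of linear equations.}

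\section{$\mH$ Matrices and Optimal Diagonal Solutions}\label{s:diag}
In this section $\alpha=\{1,\dots,1\}$ and $C=P_c$ with $c\gg0$. The hypothesis of our main result is that of Proposition~\ref{prop:SA}.

\begin{thm}\label{thm:diag}
Let $-A$ be an $\mH_+$ matrix with nonsingular $M=\cM(A)$. Then the following hold.
\begin{enumerate}
\item[1)] There is exactly one vector $w\gg0$ such that
\begin{equation}\label{eq:w}
2\,w\circ(M^Tw)=c .
\end{equation}
\item[2)] For any $Q$, put
\begin{equation}\label{eq:X}
v=\bigl(M+\tfrac12P_cP_w^{-2}\bigr)^{-1}|Q|\,w,\qquad X_*=P_vP_w^{-1}.
\end{equation}
Then $X_*\ge0$, $P_wS(X_*)P_w\in\DD$, and $\tr(CX_*)=w^T|Q|w$.
\item[3)] If $A$ is Metzler and $Q\ge0$, then $X_*$ is the unique minimiser of the SDP~\eqref{eq:sdp}, of its SOCP restriction, and of $\mathrm{LP}(w)$. If moreover $Q\gg0$, then $\mathrm{LP}(u)$ has the same value as the SDP only when $u$ is a multiple of $w$.
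\item[4)] The matrix $X_*$ satisfies $\tilde AX+X\tilde A^T+\tilde Q\preceq0$ for all $\tilde A$ and $\tilde Q=\tilde Q^T$ obtained from $A$ and $Q$ by changing signs of off-diagonal entries. No symmetric $X$ with this property, diagonal or not, has a smaller cost.
\item[5)] Let $Q$ have a positive diagonal. Then $X_*$ minimises~\eqref{eq:sdp} if and only if there is a signature $\Sigma$ such that $\Sigma A\Sigma$ is Metzler and $\Sigma Q\Sigma\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
1) We first prove a comparison principle. For $y\ge0$ and $u\gg0$,
\begin{equation}\label{eq:comp}
2\,y\circ(M^Ty)\le c\le2\,u\circ(M^Tu)\quad\Longrightarrow\quad y\le u .
\end{equation}
Let $t=\max_jy_j/u_j$ be attained at $i$. The off-diagonal entries of $M$ are nonpositive, so $(M^Ty)_i\ge t(M^Tu)_i$. Hence $c_i\ge2y_i(M^Ty)_i\ge t^2c_i$, and $t\le1$. This proves~\eqref{eq:comp}, and uniqueness follows.

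For existence, write $M=\diag{m_{ii}}-N$ with $N\ge0$. Solving the $i$-th equation for $w_i$ turns~\eqref{eq:w} into $w=T(w)$, where
\[
T_i(u)=\frac{r_i+\sqrt{r_i^2+2m_{ii}c_i}}{2m_{ii}},\qquad r=N^Tu .
\]
On the nonnegative orthant, $T$ is continuous, positive and order preserving. Take $u\gg0$ with $M^Tu\gg0$, scaled so that $2u\circ(M^Tu)\ge c$. Then $T(u)\le u$. The iterates of $T$ from $0$ therefore increase, stay below $u$, and converge to a positive fixed point.

2) Put $D=\frac12P_cP_w^{-2}$, so that $M^Tw=Dw$. Let $\bar S(X)=MX+XM^T-|Q|$. Every diagonal $X$ satisfies
\begin{equation}\label{eq:ident}
\bar S(X)w=(M+D)Xw-|Q|w,\qquad w^T\bar S(X)w=\tr(CX)-w^T|Q|w .
\end{equation}
Since $(M+D)^{-1}\ge0$, we have $X_*\ge0$. Since $X_*w=v$, the first identity gives $\bar S(X_*)w=0$, and the second then gives the cost.

Let $s_{ij}$ and $\bar s_{ij}$ be the entries of $S(X_*)$ and $\bar S(X_*)$, and let $x=v/w$. Then $s_{ii}=\bar s_{ii}$, and for $i\neq j$
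\begin{equation}\label{eq:off}
|s_{ij}|=|a_{ij}x_j+a_{ji}x_i+q_{ij}|\le|a_{ij}|x_j+|a_{ji}|x_i+|q_{ij}|=-\bar s_{ij}.
\end{equation}
Thus $s_{ii}w_i=\sum_{j\ne i}|\bar s_{ij}|w_j\ge\sum_{j\ne i}|s_{ij}|w_j$, which is the claimed dominance. The same equality shows that for all $\zeta\in\R^n$
\begin{equation}\label{eq:form}
\zeta^TP_wS(X_*)P_w\zeta=\sum_{i<j}w_iw_j\bigl(|\bar s_{ij}|(\zeta_i^2+\zeta_j^2)+2s_{ij}\zeta_i\zeta_j\bigr),
\end{equation}
and every summand is nonnegative.

3) Now $S=\bar S$. By~\eqref{eq:ident}, every feasible $X$ has cost at least $w^TQw$. Equality forces $S(X)w=0$, because $S(X)\succeq0$. This gives $Xw=v$, that is, $X=X_*$. The two restrictions have smaller feasible sets, and both contain $X_*$.

Suppose that $Q\gg0$ and that $\mathrm{LP}(u)$ has the same value. An LP attains its finite optimal value, so $X_*$ is feasible in $\mathrm{LP}(u)$. This means $S(X_*)u\ge0$. As $w^TS(X_*)=0$ and $w\gg0$, we get $S(X_*)u=0$. The summands in~\eqref{eq:form} are now positive multiples of $(\zeta_i-\zeta_j)^2$, so $u/w$ is constant.

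4) The matrix $X_*$ depends only on $M$, $|Q|$ and $c$, so the first claim follows from 2). The set of pairs $(\tilde A,\tilde Q)$ is invariant under conjugation by signatures. Hence, if $X$ is a common solution, so is every $\Sigma X\Sigma$, and so is their average. This average is the diagonal part of $X$ and has the same cost. It remains to apply 3) to the pair $(-M,|Q|)$.

5) If $\Sigma$ exists, conjugating by it reduces the claim to 3). Conversely, let $X_*$ be optimal. We have $|Q|w\gg0$, so $x\gg0$. Join distinct $i$ and $j$ by an edge when $\bar s_{ij}\ne0$, which happens exactly when one of $a_{ij},a_{ji},q_{ij}$ is nonzero. The programme splits over the components of this graph, so we may assume that the graph is connected.

The matrix $S(X_*)$ is singular, since otherwise $X_*$ could be decreased. Thus~\eqref{eq:form} vanishes at some $\zeta\ne0$. Then $|\zeta_i|=|\zeta_j|$ on every edge, so no entry of $\zeta$ is zero. With $\sigma_i=\operatorname{sign}\zeta_i$, we also get $\sigma_i\sigma_js_{ij}=\bar s_{ij}$ on every edge. By the expressions in~\eqref{eq:off}, the numbers $\sigma_i\sigma_ja_{ij}$, $\sigma_i\sigma_ja_{ji}$ and $\sigma_i\sigma_jq_{ij}$ are all nonnegative. We take $\Sigma=P_\sigma$.
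\end{proof}

Proposition~\ref{prop:SA} is a special case. Given its vectors $v$ and $w$, choose $c=2w\circ(M^Tw)$ and the positive definite diagonal $Q$ with $Qw=(M+D)v$. Then~\eqref{eq:X} returns $P_vP_w^{-1}$. In particular, every scaling allowed in~\cite{SA} is optimal for some weight, and~\eqref{eq:w} selects the one that matches the given weight.

The construction in~\cite[Corollary 1(c)]{SZP20} takes $v\gg M^{-1}Qw$ for a positive system. Even with our $w$, its cost $2w^TMv$ is more than twice the optimum. The shift by $D$ in~\eqref{eq:X} is therefore needed as well as the scaling.

Equations of the form~\eqref{eq:w} are familiar from matrix scaling~\cite{MO} and from weighted central paths in linear complementarity~\cite{KMNY}, and point 1) is included only for completeness. What we add is that their solution solves~\eqref{eq:sdp} for all $Q\geq 0$ simultaneously, and that it can be found at the following universal rate.

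Newton's method for $M^Tw=c/(2w)$ reads
\begin{equation}\label{eq:newton}
\bigl(M^T+\tfrac12P_cP_{w^\ell}^{-2}\bigr)w^{\ell+1}=c/w^\ell ,\qquad \ell=0,1,\dots
\end{equation}
We measure the error of a vector $u\gg0$ by
\[
\kappa(u)=\max_i\max\Bigl\{\frac{u_i}{w_i},\frac{w_i}{u_i}\Bigr\},\qquad d(u)=\frac{\kappa(u)-1}{\kappa(u)+1}<1 .
\]

\begin{thm}\label{thm:newton}
Under the premise of Theorem~\ref{thm:diag}, the following hold.
\begin{enumerate}
\item[1)] For every $w^0\gg0$ we have $0\ll w^{\ell+1}\le w$ and $d(w^{\ell+1})\le d(w^\ell)^2$.
\item[2)] Let $G=M^{-T}$ and $h_l=\sqrt{c_l/(2g_{ll})}$. Then $w^0=n^{-1/4}Gh$ satisfies $\kappa(w^0)\le n^{1/4}$.
\item[3)] If $\delta:=\max_i|w_i^{\ell+1}/w_i^\ell-1|<1$, then $w^{\ell+1}$ solves~\eqref{eq:w} exactly for a weight $c'$ with $(1-\delta^2)c\le c'\le c$.
\item[4)] Let $0<\varepsilon\le1$, start as in 2), and perform
\begin{equation}\label{eq:steps}
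L=\bigl\lceil\tfrac14\log_2n+\log_2\ln(16/\varepsilon)\bigr\rceil
\end{equation}
steps. For every $Q$, formula~\eqref{eq:X} with $(w^L,c')$ in place of $(w,c)$ gives a feasible point of~\eqref{eq:sdp} of cost at most $(1+\varepsilon)\,w^T|Q|w$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $u=w^\ell$ and $t=u/w$, and let $J$ be the matrix in~\eqref{eq:newton}. By~\eqref{eq:w},
\[
(Jw)_i=\frac{c_i}{2w_i}+\frac{c_iw_i}{2u_i^2}=\frac{c_i}{u_i}\cdot\frac{t_i+t_i^{-1}}2 .
\]
Hence $c/u\le Jw\le\kappa'c/u$, where $\kappa'=(\kappa(u)+\kappa(u)^{-1})/2$. Multiplying by $J^{-1}\ge0$ gives $w^{\ell+1}\le w\le\kappa'w^{\ell+1}$. Finally, $(\kappa'-1)/(\kappa'+1)=d(u)^2$.

2) The vectors $u^{(l)}=h_lGe_l\ge0$ satisfy $M^Tu^{(l)}=h_le_l$ and $2u^{(l)}\circ(M^Tu^{(l)})=c_le_l$. Define
\begin{equation}\label{eq:uy}
u=\sum_lu^{(l)},\qquad y=\Bigl(\sum_lu^{(l)}\circ u^{(l)}\Bigr)^{1/2}.
\end{equation}
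Then $2u\circ(M^Tu)=2u\circ h\ge c$. By the Cauchy--Schwarz inequality, $y_iy_j\ge\sum_lu_i^{(l)}u_j^{(l)}$, with equality for $i=j$. Therefore $2y\circ(M^Ty)\le c$. Applying~\eqref{eq:comp} twice gives $y\le w\le u$. Since $u\le\sqrt n\,y$, we obtain $w\le u\le\sqrt n\,w$.

3) With $t=w^{\ell+1}/w^\ell$, equation~\eqref{eq:newton} gives $2w_i^{\ell+1}(M^Tw^{\ell+1})_i=c_i\bigl(1-(1-t_i)^2\bigr)$.

4) Put $\ell=L-1$, which is at least $1$. We have $(\kappa-1)/(\kappa+1)\le\exp(-2/\kappa)$ for $\kappa\ge1$, so 1) and 2) yield
\[
d(w^\ell)^2\le\exp(-2^{\ell+2}n^{-1/4})\le\varepsilon/16 .
\]
Both $w^\ell$ and $w^L$ lie between $w/\kappa(w^\ell)$ and $w$. Hence $\delta\le\kappa(w^\ell)-1\le\frac83d(w^\ell)$, and $\delta^2\le\varepsilon/2$. By Theorem~\ref{thm:diag} for the weight $c'$, the resulting $X$ is feasible, and
\[
(1-\delta^2)\tr(P_cX)\le\tr(P_{c'}X)=(w^L)^T|Q|w^L\le w^T|Q|w .
\]
The claim follows because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.
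\end{proof}

For $n=1$, iteration~\eqref{eq:newton} is Heron's square root method applied to $1/w$, and the bound on $d$ in point 1) holds with equality. Thus no $\mH$ matrix, however large or badly scaled, converges more slowly than a scalar. Each step is one linear system with the sparsity pattern of $A^T$. The starting point in 2) needs the diagonal of $M^{-1}$ and one more linear system.

\section{Optimal $\alpha$-Diagonal Solutions}\label{s:block}
\subsection{Norm-Bounded Couplings}
A block comparison matrix records only norms of the couplings, so a solution built from it serves a whole family of systems. We fix Hurwitz matrices $A_i\in\R^{k_i\times k_i}$, matrices $E_i\ne0$ with $k_i$ rows, and matrices $F_i$ with $k_i$ columns. We also fix $n$ by $n$ matrices $K\ge0$ and $\bar Q=\bar Q^T\ge0$, and a weight $C=\diag{C_1,\dots,C_n}\succ0$.

\begin{defn}
The family $\cF$ consists of the $\alpha$-partitioned pairs
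\[
A=\diag{A_1,\dots,A_n}+(E_i\Delta_{ij}F_j)_{i,j},\qquad Q=(E_i\Omega_{ij}E_j^T)_{i,j},
\]
with real $\Delta_{ij}$, $\Omega_{ij}$ such that $\|\Delta_{ij}\|\le K_{ij}$, $\|\Omega_{ij}\|\le\bar Q_{ij}$ and $\Omega_{ji}=\Omega_{ij}^T$. A symmetric $X$ is a \emph{common solution} if $AX+XA^T+Q\preceq0$ for all $(A,Q)\in\cF$.
\end{defn}

Put $\gamma_i=\|F_i(sI-A_i)^{-1}E_i\|_\Hinf$ and $\Gamma=\diag{\gamma_1,\dots,\gamma_n}$. Our hypothesis will be the small gain condition $\rho(K\Gamma)<1$ (cf.~\cite{HP}). For a given matrix $A$ one may take $A_i=A_{ii}$, $E_i=F_i=I$, $K_{ii}=0$ and $K_{ij}=\|A_{ij}\|$. The condition then becomes that of~\cite{SZP17}. It contains the two-block condition of~\cite[Theorem 2]{SA}, with the comparison matrix there understood to be nonsingular.

We assume that $K$ has no zero column. This loses nothing: if column $j$ is zero, we set $F_j=0$ and $K_{jj}=1$, which changes neither $\cF$ nor $K\Gamma$.

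\subsection{A Gain Function for Each Block}
Block $i$ will enter the problem only through the scalar function
\begin{equation}\label{eq:phi}
\phi_i(r)=\sup\bigl\{\|E_i^TZ\|_{L_2}:\ \dot Z=A_i^TZ+F_i^TU,\ Z(0)=C_i^{1/2},\ \|U\|_{L_2}\le r\bigr\},\qquad r\ge0 .
\end{equation}
To compute it, let $\cR_i$ be the set of pairs $(R,\theta)$, with $R$ symmetric and $\theta$ real, such that
\begin{equation}\label{eq:local}
\begin{pmatrix}A_iR+RA_i^T+E_iE_i^T&RF_i^T\\F_iR&-\theta I\end{pmatrix}\preceq0 .
\end{equation}
Point 2) below is an instance of Yakubovich's lossless S-procedure, and we include its short proof.

\begin{lem}\label{lem:phi}
Omitting the index $i$, we have the following.
\begin{enumerate}
\item[1)] The function $\phi$ is positive, convex and nondecreasing. For $r,r'\ge0$ it satisfies $\phi(r)\ge\gamma r$ and $\phi(r+r')\le\phi(r)+\gamma r'$.
\item[2)] Every $(R,\theta)\in\cR$ satisfies $R\succeq0$, $\tr(CR)>0$, $\theta\ge\gamma^2$, and $\phi(r)^2\le\tr(CR)+\theta r^2$ for all $r\ge0$. For $r>0$,
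\begin{equation}\label{eq:min}
\phi(r)^2=\min_{(R,\theta)\in\cR}\ \tr(CR)+\theta r^2 .
\end{equation}
\item[3)] For $r>0$ and any minimiser in~\eqref{eq:min}, the derivative $\phi'(r)$ exists and equals $\theta r/\phi(r)\in[0,\gamma]$.
\end{enumerate}
\end{lem}

\begin{proof}
1) Write $E^TZ=\eta+\cG U$, where $\eta\ne0$ is the free response and $\cG$ is a linear operator on $L_2$ of norm $\gamma$. Then $\phi(r)=\sup_{\|U\|_{L_2}\le1}\|\eta+r\cG U\|_{L_2}$. All claims follow from this formula and the triangle inequality, using both $U$ and $-U$ for the bound $\phi(r)\ge\gamma r$.

2) The upper left block of~\eqref{eq:local} gives $R\succeq0$ and $R\ne0$, and the lower right block gives $\theta\ge0$. Trajectories in~\eqref{eq:phi} tend to zero. Integrating the derivative of $\tr(Z^TRZ)$ therefore shows that every symmetric $R$ satisfies
\begin{equation}\label{eq:energy}
-\tr(CR)=\int_0^\infty\tr\bigl(Z^T(AR+RA^T)Z+2U^TFRZ\bigr)\,dt .
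\end{equation}
For $(R,\theta)\in\cR$ this yields
\[
J_\theta(U):=\|\eta+\cG U\|_{L_2}^2-\theta\|U\|_{L_2}^2\le\tr(CR).
\]
The upper bound on $\phi^2$ follows. Letting $r\to\infty$ in it and using 1) gives $\theta\ge\gamma^2$.

For $\theta>\gamma^2$, let $R_\theta$ be given by Proposition~\ref{prop:brl}. Then $(R_\theta,\theta)\in\cR$, and the stabilising feedback $U=\theta^{-1}FR_\theta Z$ gives $J_\theta(U)=\tr(CR_\theta)$. This input is thus the unique maximiser $U_\theta=(\theta I-\cG^*\cG)^{-1}\cG^*\eta$ of the strictly concave functional $J_\theta$. It is continuous in $\theta$ and tends to zero as $\theta\to\infty$.

If $\|U_\theta\|_{L_2}=r$ for some $\theta$, then $\phi(r)^2\ge\tr(CR_\theta)+\theta r^2$, as required. Otherwise $\|U_\theta\|_{L_2}<r$ for all $\theta>\gamma^2$. For any $V$ of norm one, choose $\tau\in[0,2r]$ with $\|U_\theta+\tau V\|_{L_2}=r$. Then
\[
\phi(r)^2\ge J_\theta(U_\theta+\tau V)+\theta r^2=\tr(CR_\theta)+\theta r^2-\tau^2\bigl(\theta-\|\cG V\|_{L_2}^2\bigr).
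\]
The last term can be made arbitrarily small by the choice of $\theta$ and $V$. So the infimum in~\eqref{eq:min} equals $\phi(r)^2$. It is attained because the sublevel sets of the objective in $\cR$ are compact.

3) The differentiable function $r'\mapsto(\tr(CR)+\theta r'^2)^{1/2}$ lies above the convex function $\phi$ and touches it at $r$. Hence $\phi$ is differentiable at $r$ with the same derivative. The bounds follow from 1).
\end{proof}

The proof also shows that $\phi_i(r)$ can be evaluated by a search over the scalar $\theta$, with Riccati equations of size $k_i$. The next lemma will let us pass from signals to vectors. Its proof is the standard rank reduction argument (cf.~\cite{Pat}).

\begin{lem}\label{lem:rank}
Let $S_1,S_2$ be symmetric, $W\preceq0$ and $Y\succeq0$. There is a real vector $z$ with $z^TS_1z=\tr(S_1Y)$, $z^TS_2z=\tr(S_2Y)$ and $z^TWz\ge\tr(WY)$.
\end{lem}

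\begin{proof}
The claim is clear if $Y$ has rank at most one. Otherwise write $Y=VV^T$, where $V$ has $p\ge2$ independent columns. Symmetric $p$ by $p$ matrices form a space of dimension at least three, so there is a symmetric $H\ne0$ with $\tr(S_1VHV^T)=\tr(S_2VHV^T)=0$. Choose its sign so that $\tr(WVHV^T)\ge0$. If $H\succeq0$, this trace is zero and we replace $H$ by $-H$. Thus we may assume that $H$ has a negative eigenvalue.

For a suitable $t>0$, the matrix $V(I+tH)V^T$ is then positive semidefinite and of smaller rank. Its traces against $S_1$ and $S_2$ are those of $Y$, and its trace against $W$ is no smaller. We conclude by induction.
\end{proof}

\subsection{The Optimal Common Solution}
For $u\ge0$, we now define $T(u)$ by $T_i(u)=\phi_i((K^Tu)_i)$.

\begin{thm}\label{thm:block}
Let $\rho(K\Gamma)<1$. Then the following hold.
\begin{enumerate}
\item[1)] The equation $w=T(w)$ has exactly one solution $w\gg0$. It does not depend on $\bar Q$.
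\item[2)] Let $r=K^Tw$, let $(R_i,\theta_i)$ attain the minimum in~\eqref{eq:min} at $r_i$, and let $\Lambda=\diag{\phi_i'(r_i)}$. Put
\begin{equation}\label{eq:Xblock}
v=(I-K\Lambda)^{-1}\bar Qw,\qquad X_*=\operatorname{diag}\Bigl\{\frac{v_1}{w_1}R_1,\dots,\frac{v_n}{w_n}R_n\Bigr\}.
\end{equation}
Then $X_*\succeq0$ is a common solution, and $\tr(CX_*)=w^T\bar Qw$.
\item[3)] Every common solution, $\alpha$-diagonal or not, has cost at least $w^T\bar Qw$.
\end{enumerate}
If instead $\rho(K\Gamma)\ge1$ and $\bar Q$ has a positive diagonal, then there is no common solution.
\end{thm}

\begin{proof}
1) By Lemma~\ref{lem:phi}, the map $T$ is continuous, positive and order preserving, and $T(u)\le T(0)+\Gamma K^Tu$. Its iterates from $0$ increase and are bounded by $(I-\Gamma K^T)^{-1}T(0)$, so they converge to a positive fixed point. Moreover, for $y,u\ge0$,
\begin{equation}\label{eq:comp2}
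y\le T(y)\ \text{ and }\ T(u)\le u\quad\Longrightarrow\quad y\le u .
\end{equation}
Indeed, by Lemma~\ref{lem:phi} the positive part $p$ of $y-u$ satisfies $p\le\Gamma K^Tp$, which forces $p=0$. Uniqueness follows.

2) Since $0\le\Lambda\le\Gamma$, the vector $v$ is well defined and nonnegative. The diagonal entries of $\Lambda$ are $\lambda_j=\theta_jr_j/w_j$. Take $(A,Q)\in\cF$ and a vector $z$ with blocks $z_i$. Put $\eta_i=E_i^Tz_i$ and $p_j=\sum_i\Delta_{ij}^T\eta_i$. By~\eqref{eq:local},
\begin{align*}
z^T(AX_*+X_*A^T)z&=\sum_j\frac{v_j}{w_j}\bigl(z_j^T(A_jR_j+R_jA_j^T)z_j+2p_j^TF_jR_jz_j\bigr)\\
&\le\sum_j\frac{v_j}{w_j}\bigl(\theta_j\|p_j\|^2-\|\eta_j\|^2\bigr).
\end{align*}
The Cauchy--Schwarz inequality gives
\[
\|p_j\|^2\le r_j\sum_iK_{ij}\frac{\|\eta_i\|^2}{w_i},\qquad
z^TQz\le\sum_{i,j}\bar Q_{ij}\|\eta_i\|\|\eta_j\|\le\sum_i(\bar Qw)_i\frac{\|\eta_i\|^2}{w_i}.
\]
Combining these estimates, we obtain
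\[
z^T(AX_*+X_*A^T+Q)z\le\sum_i\frac{\|\eta_i\|^2}{w_i}\bigl(K\Lambda v-v+\bar Qw\bigr)_i=0 .
\]
Since $\tr(C_iR_i)=w_i^2-\theta_ir_i^2$, the cost is
\[
\sum_iv_i(w_i-\lambda_ir_i)=w^T(I-K\Lambda)v=w^T\bar Qw .
\]

3) We show, with no assumption on $\rho(K\Gamma)$, that every common solution $X$ satisfies
\begin{equation}\label{eq:lower}
\tr(CX)\ge y^T\bar Qy\qquad\text{whenever }0\le y\le T(y).
\end{equation}
The family $\cF$ is invariant under conjugation by the matrices $\diag{\pm I_{k_1},\dots,\pm I_{k_n}}$. Averaging as in Theorem~\ref{thm:diag}, we may assume that $X=\diag{X_1,\dots,X_n}$. Put $W_i=A_iX_i+X_iA_i^T$.

Given $z$, let $a_i$ and $b_i$ be unit vectors along $E_i^Tz_i$ and $F_iX_iz_i$, chosen arbitrarily when these vanish. The member of $\cF$ with $\Delta_{ij}=K_{ij}a_ib_j^T$ and $\Omega_{ij}=\bar Q_{ij}a_ia_j^T$ gives
\begin{equation}\label{eq:worst}
\sum_iz_i^TW_iz_i+2\sum_{i,j}K_{ij}\|E_i^Tz_i\|\|F_jX_jz_j\|+\sum_{i,j}\bar Q_{ij}\|E_i^Tz_i\|\|E_j^Tz_j\|\le0 .
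\end{equation}
This holds for all $z$, and in particular $W_i\preceq0$.

For each $i$, take a trajectory $(Z_i,U_i)$ of~\eqref{eq:phi} with $\|U_i\|_{L_2}\le(K^Ty)_i$. Put
\[
Y_i=\int_0^\infty Z_iZ_i^T\,dt,\qquad\omega_i=\|E_i^TZ_i\|_{L_2},\qquad\nu_i=\|F_iX_iZ_i\|_{L_2}.
\]
Identity~\eqref{eq:energy} with $R=X_i$ gives
\[
\tr(C_iX_i)\ge-\tr(W_iY_i)-2(K^Ty)_i\nu_i .
\]
By Lemma~\ref{lem:rank}, there are vectors $z_i$ with $\|E_i^Tz_i\|=\omega_i$, $\|F_iX_iz_i\|=\nu_i$ and $z_i^TW_iz_i\ge\tr(W_iY_i)$. Summing over $i$ and using~\eqref{eq:worst}, we get
\[
\tr(CX)\ge\omega^T\bar Q\omega+2(\omega-y)^TK\nu .
\]
Now choose the inputs so that $\omega$ tends to $T(y)\ge y$. The vector $\nu$ stays nonnegative and bounded, so~\eqref{eq:lower} follows. Taking $y=w$ proves 3).

Finally, let $\rho(K\Gamma)\ge1$. A nonnegative Perron vector $y\ne0$ of $\Gamma K^T$ satisfies $y\le\Gamma K^Ty\le T(y)$, and so do all its positive multiples. If $\bar Q$ has a positive diagonal, then $y^T\bar Qy>0$, and~\eqref{eq:lower} cannot hold for all these multiples.
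\end{proof}

With $E_i=I$ and $\bar Q=I$, we get $X_*\succ0$ and $AX_*+X_*A^T\preceq-I$. This recovers the existence statements of~\cite[Theorem 2]{SA} and of the comparison test in~\cite{SZP17}. As in the diagonal case, a change of $\bar Q$ costs only one linear system, since $w$ and the matrices $R_i$ stay the same.

\subsection{Computation}
Newton's method for $w=T(w)$ reads
\begin{equation}\label{eq:newton2}
(I-\Lambda K^T)w^{\ell+1}=T(w^\ell)-\Lambda r,\qquad r=K^Tw^\ell,\quad\Lambda=\diag{\phi_i'(r_i)}.
\end{equation}
A step consists of $n$ independent problems~\eqref{eq:min} and one linear system of size $n$. The rate turns out not to depend on the sizes or the dynamics of the blocks.

\begin{thm}\label{thm:blocknewton}
Let $\rho(K\Gamma)<1$, and define $\kappa$ and $d$ using the vector $w$ of Theorem~\ref{thm:block}.
\begin{enumerate}
\item[1)] For every $w^0\gg0$ we have $0\ll w^{\ell+1}\le w$ and $d(w^{\ell+1})\le d(w^\ell)^2$.
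\item[2)] Let $G=(I-\Gamma K^T)^{-1}$ and $b_l=(K^TG)_{ll}$. Let $h_l>0$ solve the scalar equation $h_l=\phi_l(b_lh_l)-\gamma_lb_lh_l$. Then $w^0=n^{-1/4}Gh$ satisfies $\kappa(w^0)\le n^{1/4}$.
\item[3)] If $\delta:=\max_i|w_i^{\ell+1}/w_i^\ell-1|<1$, then $w^{\ell+1}$ is the exact fixed point for some weights $\mu_iC_i$ with $1-\delta^2\le\mu_i\le1$.
\item[4)] Let $0<\varepsilon\le1$. After the number of steps in~\eqref{eq:steps}, started as in 2), formula~\eqref{eq:Xblock} for the weights in 3) gives a common solution whose cost is at most $1+\varepsilon$ times the minimum.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(R_i,\theta_i)$ be minimisers in~\eqref{eq:min} at the entries of $r=K^Tw^\ell$. Put $\pi_i=\tr(C_iR_i)$, $\beta_i=\theta_ir_i^2$ and $f_i=\phi_i(r_i)$. By Lemma~\ref{lem:phi}, $f_i^2=\pi_i+\beta_i$, and for all $t>0$
\begin{equation}\label{eq:sandwich}
\frac{\pi_i+\beta_it}{f_i}\le\phi_i(tr_i)\le\sqrt{\pi_i+\beta_it^2}.
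\end{equation}
The left side is the tangent to $\phi_i$ at $r_i$. In particular, the right side of~\eqref{eq:newton2} is $\pi/f\gg0$.

1) Let $t_i=(K^Tw)_i/r_i$, which lies between $1/\kappa(w^\ell)$ and $\kappa(w^\ell)$. With $J=I-\Lambda K^T$, we have $(Jw)_i=\phi_i(t_ir_i)-\beta_it_i/f_i$. By the inequality of arithmetic and geometric means,
\[
\sqrt{\pi_i+\beta_it_i^2}\le\frac{\pi_i+\beta_it_i^2+t_i^2f_i^2}{2t_if_i}=\frac{\pi_i}{f_i}\cdot\frac{t_i+t_i^{-1}}2+\frac{\beta_it_i}{f_i}.
\]
Together with~\eqref{eq:sandwich}, this gives $\pi/f\le Jw\le\kappa'\pi/f$, where $\kappa'=(\kappa(w^\ell)+\kappa(w^\ell)^{-1})/2$. Since $J^{-1}\ge0$, we obtain $w^{\ell+1}\le w\le\kappa'w^{\ell+1}$ and conclude as in Theorem~\ref{thm:newton}.

2) The right side of the scalar equation is continuous, nonincreasing in $h_l$, and positive at zero. So $h_l$ exists and is unique. Put $u^{(l)}=h_lGe_l$ and $r^{(l)}=K^Tu^{(l)}$. From $u^{(l)}=\Gamma r^{(l)}+h_le_l$ we get
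\[
u_l^{(l)}=\phi_l(r_l^{(l)}),\qquad u_i^{(l)}=\gamma_ir_i^{(l)}\quad(i\ne l).
\]
Define $u$ and $y$ by~\eqref{eq:uy}. Point 1) of Lemma~\ref{lem:phi} gives $T(u)\le u$. Minkowski's inequality gives $(K^Ty)_i^2\ge\sum_l(r_i^{(l)})^2$. Hence every $(R,\theta)\in\cR_i$ satisfies
\[
\tr(C_iR)+\theta(K^Ty)_i^2\ge\phi_i(r_i^{(i)})^2+\gamma_i^2\sum_{l\ne i}(r_i^{(l)})^2=y_i^2 ,
\]
so $y\le T(y)$. By~\eqref{eq:comp2}, we have $y\le w\le u\le\sqrt n\,y$, which proves the claim.

3) Now let $t_i=(K^Tw^{\ell+1})_i/r_i$. Then $|t_i-1|\le\delta$ and $w_i^{\ell+1}=(\pi_i+\beta_it_i)/f_i$. The function
\[
\psi_i(\mu)=\min_{(R,\theta)\in\cR_i}\ \mu\tr(C_iR)+\theta t_i^2r_i^2
\]
is concave, and hence continuous, for $\mu>0$. By~\eqref{eq:sandwich}, $(w_i^{\ell+1})^2\le\psi_i(1)$. On the other hand,
\[
(w_i^{\ell+1})^2=\pi_i+\beta_it_i^2-\frac{\pi_i\beta_i}{\pi_i+\beta_i}(1-t_i)^2\ge(1-\delta^2)\pi_i+\beta_it_i^2\ge\psi_i(1-\delta^2).
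\]
So $\psi_i(\mu_i)=(w_i^{\ell+1})^2$ for some $\mu_i\in[1-\delta^2,1]$. These are the fixed point equations for the weights $\mu_iC_i$.

4) As in Theorem~\ref{thm:newton}, points 1) and 2) give $\delta^2\le\varepsilon/2$ at the last step. Theorem~\ref{thm:block} for the weights $\mu_iC_i$ gives a common solution $X\succeq0$ with $(1-\delta^2)\tr(CX)\le(w^L)^T\bar Qw^L\le w^T\bar Qw$.
\end{proof}

\subsection{One Gain for Each Coupling}
The test in~\cite{SZP20} uses a separate $\Hinf$ norm for each off-diagonal block. Let $A$ be $\alpha$-partitioned with Hurwitz $A_{jj}$, and let $\mathcal I_j=\{i\ne j:A_{ij}\ne0\}$. Put $\gamma_{ij}=\|A_{ij}(sI-A_{jj})^{-1}\|_\Hinf$ for $i\ne j$, and $\gamma_{jj}=0$. Transposed to our convention, the test requires the matrix $(\gamma_{ij})$ to have spectral radius below one. Solutions are then built from decoupled inequalities with scalar multipliers, which in our setting read
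\begin{equation}\label{eq:dec}
\begin{gathered}
A_{jj}X_j+X_jA_{jj}^T+\xi_jI+\sum_{i\in\mathcal I_j}\tau_{ij}^{-1}X_jA_{ij}^TA_{ij}X_j\preceq0\quad\text{for all }j,\\
\operatorname{diag}\Bigl\{\xi_i-\sum_j\tau_{ij}\Bigr\}\succeq\bar Q .
\end{gathered}
\end{equation}
Here $\tau_{ij}>0$ for $i\in\mathcal I_j$, and $\tau_{ij}=0$ otherwise. By Young's inequality, \eqref{eq:dec} implies $S(X)\succeq0$ for $X=\diag{X_j}$ whenever $\|Q_{ij}\|\le\bar Q_{ij}$ for all $i,j$.

The best certificate of this kind has the same form as before. For $y\gg0$, let $\Phi_j(y)$ be the minimum of $\tr(C_jR_j)+\sum_i\theta_{ij}y_i$ over those $R_j$ and $(\theta_{ij})_i$ that satisfy the $j$-th inequality in~\eqref{eq:dec} with $X_j=R_j$, $\tau_{ij}=\theta_{ij}$ and $\xi_j=1$. We write $\Theta=(\theta_{ij})$ and $\pi_j=\tr(C_jR_j)$.

\begin{prop}\label{prop:edge}
Suppose that~\eqref{eq:dec} is feasible for $\bar Q=I$, which is the case under the test of~\cite{SZP20}. Then $y=\Phi(y)$ has a unique solution $y\gg0$. Let $w=\sqrt y$, and let $R_j$, $\Theta$ be minimisers at $y$. For every $\bar Q$ with a positive diagonal, the least cost subject to~\eqref{eq:dec} is $w^T\bar Qw$. It is attained by
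\[
\xi=(I-\Theta)^{-1}\bigl((\bar Qw)/w\bigr),\qquad X_j=\xi_jR_j,\qquad\tau_{ij}=\theta_{ij}\xi_j .
\]
\end{prop}

\begin{proof}
We first recall why the test gives feasibility. Take $u\gg0$ with $\sum_i\gamma_{ij}u_i<u_j$ for all $j$, and put $\theta_{ij}=\gamma_{ij}u_j/u_i$. Then $\sum_{i\in\mathcal I_j}\gamma_{ij}^2/\theta_{ij}<1$, so Proposition~\ref{prop:brl} provides admissible $R_j$. Also $\sum_i\theta_{ij}u_i^2<u_j^2$, so $\rho(\Theta)<1$. Scaling as in the statement, with $\xi=(I-\Theta)^{-1}(1,\dots,1)^T$, gives a feasible point for $\bar Q=I$.

Every admissible $R_j$ dominates the positive definite solution of $A_{jj}R+RA_{jj}^T+I=0$. Hence $\Phi$ has a positive lower bound. Moreover, on a sublevel set of the objective, $R_j$ is bounded and the $\theta_{ij}$ with $i\in\mathcal I_j$ are bounded above and away from zero. So the minimum is attained. The map $\Phi$ is order preserving and concave, and therefore continuous on the open orthant.

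A feasible point for $\bar Q=I$, divided blockwise by $\xi_j$, gives admissible $R_j$ and $\Theta$ with $\Theta\xi\ll\xi$. Thus $\rho(\Theta)<1$, and $y^0=(I-\Theta^T)^{-1}\pi$ satisfies $\Phi(y^0)\le y^0$. The iterates of $\Phi$ from $y^0$ decrease to a fixed point $y\gg0$.

Any feasible point of~\eqref{eq:dec} has $\xi\gg0$, and so satisfies $\tr(C_jX_j)+\sum_i\tau_{ij}y_i\ge\xi_j\Phi_j(y)=\xi_jy_j$. Summing over $j$ gives
\[
\tr(CX)\ge\sum_i\Bigl(\xi_i-\sum_j\tau_{ij}\Bigr)w_i^2\ge w^T\bar Qw .
\]
For the minimisers at $y$ we have $y=\pi+\Theta^Ty$ with $\pi\gg0$, so $\rho(\Theta)<1$. The stated point is feasible because $P_{(\bar Qw)/w}\succeq\bar Q$. Its cost is $\pi^T\xi=y^T(I-\Theta)\xi=w^T\bar Qw$. The optimal values for diagonal $\bar Q$ determine $y$, which proves uniqueness.
\end{proof}

\section{Numerical Example}\label{s:ex}
The discretised heat equation in~\cite{SA} has $A=-M$, where $M$ is $0.01(n+1)^2$ times the tridiagonal matrix with rows $(-1,2,-1)$. The remaining data are $C=I$ and $Q=e_pe_p^T$ with $p=\lceil n/3\rceil$. For $50\le n\le200$, the traces reported there are $10.7$--$10.9$ for the LP, $7.1$--$7.3$ for the scaled LP, and $6.5$--$6.6$ for the SDP and the SOCP. The SDP solver ran out of memory at $n=200$.

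By Theorem~\ref{thm:diag}, the SDP, the SOCP and $\mathrm{LP}(w)$ all have the value $w_p^2$. The one vector $w$ thus gives the optimal trace for every position of the heater. Each step of~\eqref{eq:newton} is a tridiagonal system. For $n=10^6$ and $\varepsilon=10^{-12}$, formula~\eqref{eq:steps} guarantees that ten steps suffice in exact arithmetic.

Here a nearly optimal scaling can even be written down. The continuous analogue of~\eqref{eq:w} is $ff''=-50$ with $f(0)=f(1)=0$. Differentiation shows that it is solved by
\[
f(x)=\frac5{\sqrt\pi}\exp\bigl(-(\operatorname{erf}^{-1}(2x-1))^2\bigr).
\]
Put $u_i=f(i/(n+1))$. The number $(n+1)^2(2u_i-u_{i-1}-u_{i+1})$ is the average of $-f''=50/f$ against a triangular density centred at $i/(n+1)$. Since $f$ is positive and concave, $1/f$ is convex. Jensen's inequality then gives $c'_i:=2u_i(M^Tu)_i\ge1$.

Formula~\eqref{eq:X} with $(u,c')$ therefore yields, from one tridiagonal system, a diagonal Gramian with $\tr X\le\tr(P_{c'}X)=u_p^2$. For $n=50$ and $n=200$ we have $p/(n+1)=1/3$, and the bound is $f(1/3)^2\approx6.61$. This is below the reported values of the scaled LP and consistent with those of the SDP.

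\section{Discussion and Conclusion}\label{s:con}
The formula $X=P_vP_w^{-1}$ was proposed in~\cite{SA} as a starting point for conic optimisation. We have shown that, with $w$ given by~\eqref{eq:w} and $v$ by~\eqref{eq:X}, it is already the optimum for positive systems. It is also the optimal sign-independent solution for all $\mH$ matrices covered by~\cite{SA}. Its block version is optimal for norm-bounded couplings. In both cases the number of Newton steps depends only on the number of blocks and the accuracy.

The results have three limits. First, for an individual system whose signs cannot be removed by a signature, a cheaper solution can exist, as point 5) of Theorem~\ref{thm:diag} shows. We do not expect a comparable formula there, since~\eqref{eq:sdp} with $A=-I/2$ and $C=I$ contains the dual of the semidefinite relaxation of the maximum cut problem~\cite{GW}. Similarly, Theorem~\ref{thm:block} is optimal for the family $\cF$ and need not be so for each member. Second, Proposition~\ref{prop:edge} gives optimality only among the certificates~\eqref{eq:dec}, and we have no data-independent step count for it. Third, our counts assume that linear systems and the local problems are solved exactly. An analysis of rounding errors, and an extension to $\Hinf$ Riccati inequalities, remain open.

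\end{document}
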